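# A DIRECT PROOF OF THE ONE-SIDED SMOOTHNESS OF THE CENTRAL OPTIMAL SOLUTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a linear program that is primal and dual strictly feasible, and move its right-hand side along a direction in the column space of the constraint matrix. Holder, Sturm, and Zhang showed that the central optimal solution has one-sided derivatives of all orders, even if the optimal partition changes. We give a short proof that works with the primal logarithmic barrier and uses no differential property of the central path. After a linear substitution, the barrier separates into two strictly concave terms at the point where the partition changes, and the implicit function theorem applies there. This yields a one-sided power series and a formula for the first derivative. Under the same assumptions, we also give brief proofs of their uniform derivative bound and their three convergence theorems.

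**Key words:** Parametric linear programming, sensitivity analysis, analytic center.

**AMS subject classification:** 90C05, 90C31.

## 1 Introduction

The data of a linear program are usually estimates, so a solution is most useful when we know how it moves with them. Path-following interior point methods converge to the *central optimal solution*, the analytic center of the optimal set. A change in the right-hand side can affect this point in two ways:

- The optimal partition stays the same, and the optimal set keeps its dimension.
- The optimal partition changes, and variables that were zero throughout the optimal set become positive.

The first case is a routine use of the implicit function theorem. In the second, the barrier that defines the perturbed center is infinite on the unperturbed optimal set. The main theorem of Holder, Sturm, and Zhang [7, Theorem 3.3] says that the center is nevertheless infinitely differentiable from the right, with every derivative continuous up to the unperturbed problem.

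Their proof identifies the curve of centers with the central path of an auxiliary linear program. It then invokes Güler's theorem [3] on the limits of all derivatives of a central path, inverts the map from the barrier parameter to the perturbation parameter, and transfers the limits with the higher order chain rule. Stoer and Wechs [13, 14] and Halická [4, 5] showed that central paths are analytic at their endpoint, in the linear and strictly complementary cases. The shortest earlier route that we know is to put one of the two simple proofs of [5] in place of Güler's theorem, which also gives a power series. That route still requires the auxiliary program, a boundary analysis of the primal-dual path equations, and the inversion.

Our proof needs none of these three steps. We do borrow from [5, 13, 14] the idea of dividing the vanishing variables by the parameter before using the implicit function theorem. The difference is that we make the division in the barrier function, along a splitting of the null space. What remains is an unconstrained concave maximization whose Hessian is visibly negative definite. No multipliers or row reductions appear. Neither the continuity of the center nor the rate at which variables vanish has to be established beforehand, since both come out of the argument.

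Section 2 fixes the notation and lists the standard facts that we use. Section 3 proves the main theorem, and then evaluates and bounds the first derivative. Section 4 derives the three convergence theorems of [7] from one statement, and Section 5 concludes.

## 2 Notation and Terminology

Let $A\in\mathbb R^{m\times n}$ have any rank, and consider

$$
\min\{(c+\theta_c\,\delta c)^Tx : Ax=b+\theta_b\,\delta b,\ x\ge 0\}.
$$

A *dual feasible slack* is a vector $s\ge0$ in $c+\theta_c\,\delta c+\operatorname{row}(A)$. The support of $x$ is $\operatorname{supp}(x)=\{i:x_i\neq0\}$, and a set subscript selects components or columns. Norms are Euclidean. Empty sums are $0$ and empty products are $1$.

**Assumption:** At $(\theta_b,\theta_c)=(0,0)$ there are a positive feasible $x$ and a positive dual feasible slack, and $\delta b$ lies in the column space of $A$.

This is the admissibility assumption of [7], and it is in force throughout. It implies strict feasibility for all $(\theta_b,\theta_c)$ near the origin, and we consider only such parameters.

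The following facts are standard [9, 10, 11]. For $\mu>0$ there is a unique pair of a feasible $x(\theta_b,\theta_c,\mu)$ and a dual feasible slack $s(\theta_b,\theta_c,\mu)$ with $x_is_i=\mu$ for all $i$, and this pair is differentiable in the parameters. As $\mu\downarrow0$ it converges to an optimal pair $x^*(\theta_b,\theta_c)$, $s^*(\theta_b,\theta_c)$ that is strictly complementary, meaning that $s_i^*=0$ exactly when $x_i^*>0$. The *central optimal solution* $x^*$ is the analytic center of the optimal set. That is,

$$
\begin{gathered}
\operatorname{supp}(x^*)\text{ contains the support of every optimal solution, and}\\
x^*\text{ is the unique optimal solution maximizing }\textstyle\sum_{i\in\operatorname{supp}(x^*)}\ln x_i .
\end{gathered}\tag{2.1}
$$

The support of $x^*$ and its complement form the *optimal partition*.

When $\theta_c=0$ we write $\theta$ for $\theta_b$, $x^*(\theta)$ for $x^*(\theta,0)$, and $\mathcal P^*_\theta$ for the optimal set. We also put

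$$
p=x^*(0),\qquad B=\operatorname{supp}(p).
$$

Following [7], we distinguish the limit of the $k$th derivative, $D^kx^*(0^+)=\lim_{\theta\downarrow0}D^kx^*(\theta)$, from the one-sided derivative. The latter is defined by $D^0_+x^*(0)=p$ and

$$
D^k_+x^*(0)=\lim_{\theta\downarrow0}\frac{D^{k-1}x^*(\theta)-D_+^{k-1}x^*(0)}{\theta},\qquad k\ge1 .
$$

We use the implicit function theorem in its analytic form [8]. If $G(\theta,z)$ is real analytic near $(0,z^0)$, $G(0,z^0)=0$, and $D_zG(0,z^0)$ is invertible, then there is a real analytic $z(\theta)$, defined near $0$, with $z(0)=z^0$ and $G(\theta,z(\theta))=0$.

## 3 Marginal Analysis of the Central Optimal Solution

We begin by discarding the variables that stay at zero. The following lemma is a version of a familiar fact of parametric programming (see Adler and Monteiro [2]), and we include its proof.

**Lemma 3.1** *There are $\tau>0$ and $J=\operatorname{supp}(x^*(\tau))$ such that*

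$$
F_\theta=\{x\ge0: Ax=b+\theta\,\delta b,\ \operatorname{supp}(x)\subseteq J\}
$$

*equals $\mathcal P^*_\theta$ whenever it is nonempty, and it is nonempty for $0\le\theta\le\tau$.*

**Proof.** There are finitely many possible supports, so some set $J$ is the support of $x^*(\theta)$ for arbitrarily small $\theta>0$. Let $\tau$ be one such value. The slack $s^*(\tau,0)$ is dual feasible for every $\theta$ and vanishes exactly on $J$. By complementary slackness, $F_\theta=\mathcal P^*_\theta$ whenever $F_\theta\ne\emptyset$.

Now $F_\theta\neq\emptyset$ means that $b+\theta\,\delta b$ lies in the cone generated by the columns of $A_J$. This holds for $\theta=\tau$ and for arbitrarily small $\theta>0$. The cone is closed and convex, so it holds on $[0,\tau]$. **Q.E.D.**

In particular $B\subseteq J$, and we set $I=J\setminus B$. We can now prove the main theorem, whose second sentence is Theorem 3.3 of [7].

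**Theorem 3.1** *There are $\epsilon>0$ and a real analytic function $\xi$ on $(-\epsilon,\epsilon)$ such that $x^*(\theta)=\xi(\theta)$ for $0\le\theta<\epsilon$. Consequently, for $k=0,1,2,\dots$, both $D^kx^*(0^+)$ and $D^k_+x^*(0)$ exist, and they are equal.*

**Proof.** By Lemma 3.1 we may regard all vectors as elements of $\mathbb R^J$, the other components being zero. The vector $r=(x^*(\tau)-p)/\tau$ satisfies $A_Jr=\delta b$ and $r_I>0$. Split the null space as

$$
\operatorname{null}(A_J)=U\oplus V,\qquad U=\{h\in\operatorname{null}(A_J):h_I=0\},
$$

where $V$ is any complement of $U$. For $\theta>0$, the substitution

$$
x=u+\theta v,\qquad u\in p+U,\quad v\in r+V,
$$

is an affine bijection onto the solutions of $A_Jx=b+\theta\,\delta b$. Since $u_I=0$, it turns the barrier into

$$
\sum_{i\in J}\ln x_i=|I|\ln\theta+\Phi_\theta(u,v),\qquad
\Phi_\theta(u,v)=\sum_{i\in B}\ln(u_i+\theta v_i)+\sum_{i\in I}\ln v_i. \tag{3.1}
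$$

The singular term $|I|\ln\theta$ does not involve $(u,v)$. The function $\Phi$ is analytic in $(\theta,u,v)$ wherever the arguments of its logarithms are positive, and at $\theta=0$ it separates:

$$
\Phi_0(u,v)=\sum_{i\in B}\ln u_i+\sum_{i\in I}\ln v_i .
$$

By (2.1), the first sum is maximized at $u=p$. For the second sum, observe that the polyhedron $\{v\in r+V:v_I\ge0\}$ is bounded. Indeed, if $g\in V$ and $g_I\ge0$, then $p+\lambda g\in F_0=\mathcal P_0^*$ for small $\lambda>0$. By (2.1) this forces $g_I=0$, so $g\in U\cap V=\{0\}$. Hence $\prod_{i\in I}v_i$ attains its maximum over the polyhedron at some $q$, and $q_I>0$ because $r_I>0$.

Thus $(p,q)$ is a critical point of $\Phi_0$ on $(p+U)\times(r+V)$. The Hessian there is the quadratic form

$$
(h,g)\ \longmapsto\ -\sum_{i\in B}\frac{h_i^2}{p_i^2}-\sum_{i\in I}\frac{g_i^2}{q_i^2},\qquad (h,g)\in U\times V.
$$

It is negative definite, since $h_B=0$ implies $h=0$ and $g_I=0$ implies $g\in U\cap V$. The implicit function theorem, applied to the gradient, gives an analytic curve $(u(\theta),v(\theta))$ of critical points of $\Phi_\theta$, defined for $|\theta|<\epsilon\le\tau$ and passing through $(p,q)$ at $\theta=0$. Put

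$$
\xi(\theta)=u(\theta)+\theta v(\theta).
$$

Then $\xi(0)=p=x^*(0)$. For $0<\theta<\epsilon$, the point $\xi(\theta)$ is positive on $J$ and lies in $F_\theta=\mathcal P_\theta^*$, so $\operatorname{supp}(x^*(\theta))=J$. By (3.1), $\xi(\theta)$ is a critical point of the concave function $\sum_{i\in J}\ln x_i$ on $\mathcal P^*_\theta$, and hence maximizes it. So $\xi(\theta)=x^*(\theta)$ by (2.1). Both $D^kx^*(0^+)$ and $D_+^kx^*(0)$ therefore equal $\xi^{(k)}(0)$. **Q.E.D.**

The main theorem is now proved, and the rest of the paper recovers and supplements the results that accompany it in [7]. The first corollary is their Theorem 3.2.

**Corollary 3.1** *If the optimal partition is unchanged for small $\theta>0$, then $x^*(\theta)$ is analytic in a two-sided neighborhood of $0$.*

**Proof.** Here $I=\emptyset$ and $V=\{0\}$. The substitution is then a bijection for every $\theta$, the term $|I|\ln\theta$ is absent, and $\xi(\theta)$ is positive on $J$ for $|\theta|<\epsilon$. The last paragraph of the preceding proof applies to both signs of $\theta$. **Q.E.D.**

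The value of the first derivative is given in [7] when the partition is unchanged. Our construction gives it in general, in a form analogous to the limiting derivatives of the central path [1, 3].

**Corollary 3.2** *The derivative $w=D^1_+x^*(0)$ vanishes outside $J$. Among the solutions of $A_Bw_B+A_Iw_I=\delta b$ with $w_I>0$, it is obtained by first maximizing $\sum_{i\in I}\ln w_i$, which determines $w_I$, and then minimizing $\sum_{i\in B}(w_i/p_i)^2$, which determines $w_B$.*

**Proof.** We have $w=u'(0)+q$ with $u'(0)\in U$, so $A_Jw=\delta b$ and $w_I=q_I$. The solutions of $A_Jv=\delta b$ form the set $r+V+U$, and $U$ does not affect the components in $I$. The choice of $q$ therefore gives the first condition.

For $h\in U$, criticality gives $\sum_{i\in B}h_i/\xi_i(\theta)=0$. Differentiating at $0$ yields $\sum_{i\in B}h_iw_i/p_i^2=0$, which is the optimality condition for the second problem. Uniqueness in the two problems follows from strict concavity and strict convexity. **Q.E.D.**

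**Example:** Take the program from Section 3 of [7], which minimizes $-x_2$ subject to

$$
x_1+x_3=1,\qquad x_2+x_4=1,\qquad x_1+x_2+x_5=1+\theta,\qquad x\ge0 .
$$

Here $B=\{2,3\}$ and $I=\{1,5\}$. Corollary 3.2 maximizes $\ln w_1+\ln w_5$ subject to $w_1+w_5=1$, which gives $w=(\tfrac12,0,-\tfrac12,0,\tfrac12)$. As a check, maximizing $\ln x_1+\ln(1-x_1)+\ln(\theta-x_1)$ directly gives

$$
x_1^*(\theta)=\tfrac13\left(1+\theta-\sqrt{1-\theta+\theta^2}\right)=\tfrac12\theta+O(\theta^2).
$$

(This corrects the closed form and the slope $5/6$ printed in the January 2001 revision of [7].)

We close the section with the uniform bound of [7, Theorem 3.4]. Let $\bar A$ consist of a maximal independent set of rows of $A$, and let $\overline{\delta b}$ be the corresponding subvector of $\delta b$. By a theorem of Dikin (see Stewart [12] and Todd [15]), the number

$$
\chi_{\bar A}=\sup\{\|(\bar A\Delta\bar A^T)^{-1}\bar A\Delta\|:\Delta\text{ positive diagonal}\}
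$$

is finite. The proof below is the computation of [7] with differences in place of derivatives, which lets us pass directly to $\mu=0$.

**Theorem 3.2** *For all $\mu>0$ and all $\theta_b,\theta_b',\theta_c$ near $0$,*

$$
\|x(\theta_b,\theta_c,\mu)-x(\theta_b',\theta_c,\mu)\|\le\chi_{\bar A}\,\|\overline{\delta b}\|\,|\theta_b-\theta_b'| , \tag{3.2}
$$

*and the same inequality holds for $x^*$. In particular, $\|D^1_{\theta_b}x(\theta_b,0,\mu)\|$ and $\|D^1_+x^*(0)\|$ are at most $\chi_{\bar A}\|\delta b\|$.*

**Proof.** Call the two primal-dual pairs $(x,s)$ and $(x',s')$. From $x_is_i=x_i's_i'$ we get $x-x'=\Delta(s'-s)$, where $\Delta=\operatorname{diag}(x_i'/s_i)$. Also $s'-s=\bar A^T\eta$ for some $\eta$, and $\bar A(x-x')=(\theta_b-\theta_b')\overline{\delta b}$. Eliminating $\eta$ gives

$$
x-x'=(\theta_b-\theta_b')\,\Delta\bar A^T(\bar A\Delta\bar A^T)^{-1}\,\overline{\delta b},
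$$

and (3.2) follows. Letting $\mu\downarrow0$ gives the inequality for $x^*$. The derivatives are limits of difference quotients, so they obey the stated bound. **Q.E.D.**

## 4 Convergence Under Parameterization

Theorem 3.2 removes the right-hand side parameter from any question of convergence. What is left yields to the classical argument for the limit of the central path, which goes back to McLinden [9]. We include it to complete the account, and refer to Holder [6] for a characterization of convergence under general perturbations.

**Theorem 4.1** *Let $(\theta_b,\theta_c,\mu)\to0$ with $\mu>0$ and $\theta_c/\mu\to\kappa$, where $\kappa$ is finite. Then $x(\theta_b,\theta_c,\mu)$ converges to the unique solution of*

$$
\min\Big\{\kappa\,\delta c^Tz-\sum_{i\in B}\ln z_i:\ z\in\mathcal P^*_0,\ z_B>0\Big\}. \tag{4.1}
$$

**Proof.** By (3.2) we may take $\theta_b=0$. Write $(x,s)$ for the point on the path, and let $(\hat x,\hat s)$ be any feasible pair of the unperturbed problem. Since $x-\hat x\in\operatorname{null}(A)$ is orthogonal to $s-\hat s-\theta_c\,\delta c\in\operatorname{row}(A)$,

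$$
\hat s^Tx+\hat x^Ts=n\mu+\hat x^T\hat s-\theta_c\,\delta c^T(x-\hat x).
$$

First choose $\hat s>0$. Then $(\hat s+\theta_c\,\delta c)^Tx$ is bounded above, so $x$ stays bounded. Next choose $\hat x=p$ and $\hat s=s^*=s^*(0,0)$, and divide by $\mu$:

$$
\frac{(s^*)^Tx}{\mu}+\sum_{i\in B}\frac{p_i}{x_i}=n-\frac{\theta_c}{\mu}\,\delta c^T(x-p).
$$

The right side is bounded, and the terms on the left are non-negative. So every cluster point $z$ of $x$ has $(s^*)^Tz=0$ and $z_B>0$, and is feasible for (4.1).

Finally, let $h\in\operatorname{null}(A)$ be supported in $B$. Then $h^Ts^*=0$, and $h^T(s-s^*-\theta_c\,\delta c)=0$ becomes

$$
\sum_{i\in B}\frac{h_i}{x_i}=\frac{\theta_c}{\mu}\,\delta c^Th .
$$

In the limit, this says that $z$ is a critical point of the strictly convex problem (4.1). The cluster point is therefore unique, and $x$ converges to it. **Q.E.D.**

For $\kappa=0$ the limit is $x^*(0,0)$. This gives Theorems 4.1 and 4.3 of [7], which treat $\theta_c=0$ and $\theta_c=o(\mu)$. For $\mu=\nu\theta_c$ with $\nu>0$ we have $\kappa=1/\nu$, and the limit is the point with barrier parameter $\nu$ on the central path that $\delta c$ defines in $\mathcal P^*_0$. This is their Theorem 4.2.

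## 5 Concluding remarks

When a right-hand side perturbation changes the optimal partition of a strictly feasible linear program, the singularity of the barrier is the single additive term $|I|\ln\theta$ in (3.1). This term does not move the maximizer. Once it is dropped, the unperturbed problem is a regular point of an analytic family of concave problems, so continuity and all the one-sided derivatives follow from one use of the implicit function theorem. We have not revisited the step-function behavior of the center under cost changes, for which the argument in [7, Theorem 3.1] is already short.
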